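\documentclass[9pt,technote]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\begin{document}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{Exact Error Exponents of Distributed Randomized PageRank Algorithms under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The time average of the distributed randomized PageRank algorithm (DRPA) of Ishii and Tempo converges almost surely to the PageRank value when the updating pages are chosen uniformly and independently. This note determines what remains when the choices are uniform but only $r$-wise independent. No finite $r$ guarantees consistency. Fix the teleportation probability and the number $n\ge5$ of pages, and exclude dangling pages and self-links. As $r\to\infty$, the worst limiting error is $\rho_n^{\,r}$ over stationary ergodic selections and $\rho_n^{\,r/2}$ over all selections, up to factors polynomial in $r$. The number $\rho_n$ solves an explicit quadratic equation and increases with $n$ to a limit below one, so the amount of independence needed for a given accuracy is bounded uniformly in the size of the web. The exact exponents are also found for simultaneous updates.
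\end{abstract}

\section{Introduction}

PageRank \cite{BrinPage} ranks the pages of a web by the time that a random surfer spends on them. Let the web be a directed graph $\mathscr G=(\mathscr V,\mathscr E)$ with $\mathscr V=\{1,\dots,n\}$, $n>2$, and let $n_j$ be the number of links leaving page $j$. Its link matrix is
\begin{align}
A=[a_{ij}],\qquad a_{ij}=
\begin{cases}
1/n_j,&(j,i)\in\mathscr E,\\
0,&\text{otherwise}.
\end{cases}\label{link}
\end{align}
Suppose that every page has an outgoing link, and write $u=\frac1n\mathbf 1$. For a teleportation probability $\alpha\in(0,1)$, the PageRank value is the probability vector $x^*$ with
\begin{align}
x^*=(1-\alpha)Ax^*+\alpha u.\label{pr}
\end{align}

In the DRPA of Ishii and Tempo \cite{IT}, one randomly chosen page at a time exchanges values with its neighbors, and $x^*$ is estimated by a time average. For independent and identically distributed (iid) uniform choices, mean-square convergence is proved in \cite{IT}. Zhao, Chen, and Fang \cite{ZCF} proved almost sure convergence with the rate $o(k^{-1/2+\epsilon})$, and an ergodic theorem for general iid affine dynamics is given in \cite{RFTI}. Markovian data losses are treated in \cite{ITB}. Wider classes of schedules are handled in \cite{LeiChen} and \cite{SI} by changing the algorithm.

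It is asked in \cite{ZCF} how the iid assumption can be relaxed, and how the convergence depends on $n$. We study the relaxation that is standard for pseudorandom sequences: any $r$ of the choices are independent and uniform. The state of DRPA remembers about $n/\alpha$ steps. The obvious argument, that the last $r$ choices are iid, therefore says little until $r$ is comparable to the size of the web.

The purpose of this note is to find the exact exponential order in $r$ of the worst limiting error, for webs without dangling pages or self-links. For fixed $\alpha$ and $n\ge5$ it is $\rho_n^{\,r}$ over stationary ergodic selections, and $\rho_n^{\,r/2}$ over all selections. Here
\begin{align}
\rho_n\uparrow\rho_\infty=\frac{\sqrt{1+8(1-\alpha)^2}-1}{2(1-\alpha)}<1\quad\text{as }n\to\infty.\label{rhoinf}
\end{align}
Thus the consistency theorem of \cite{ZCF} does not extend to any finite $r$. Its rate does extend, up to an error floor whose exponent is optimal. We know of no earlier analysis of DRPA under $r$-wise independence.

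The closest work concerns Boolean functions of $r$-wise independent bits. The use of one-sided polynomial approximations comes from \cite{Bazzi} and \cite{BGP}. The probability that all bits are one is studied through moment problems and Krawtchouk polynomials in \cite{BGP} and \cite{PYY}, following \cite{Prekopa}. Our upper bound needs an estimate of this kind with a sharp, exponentially small relative error, which is then summed over the paths of the surfer. Our lower bound uses a dual polynomial supported on a chosen set of integers, as in \cite{Spalek}. The choice of that set is guided by the constrained equilibrium problems of \cite{Rakhmanov} and \cite{DS}. Stationary sequences with limited independence serve as counterexamples to the central limit theorem in \cite{Janson} and \cite{BP}. Doubling the order of independence by giving all blocks a common sign is also a known device; see, e.g., \cite[Theorem 13]{Sheshadri}. The estimates that we need are proved below.

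Section II describes the algorithm and states the results, and Section III proves them. Simultaneous updates are treated in Section IV, and Section V lists what remains open.

{\em Notations.} Stochastic matrices have column sums one. The vectors $e_1,\dots,e_n$ form the standard basis, and $\mathbf 1$ is their sum. Inequalities between vectors are entrywise, and $\|x\|_1=\sum_i|x_i|$. We write $I_{[\cdot]}$ for an indicator, $\mathrm{Bin}(m,p)$ for the binomial law, and $[z^d]f$ for the coefficient of $z^d$ in $f$. A function of several variables has {\em degree at most $r$} if it is a sum of functions each depending on at most $r$ of them.

\section{Distributed Randomized PageRank Algorithm with Limited Independence}

As in \cite{IT}, we exclude dangling pages and self-links.
\begin{itemize}
\item[A1)] $A$ is a stochastic matrix with zero diagonal.
\end{itemize}
The upper bounds hold for all such matrices. The examples have the form (\ref{link}).

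The matrix applied when page $i$ updates is
\begin{align}
(A_i)_{jl}\triangleq
\begin{cases}
a_{jl},&j=i\text{ or }l=i,\\
1-a_{il},&j=l\ne i,\\
0,&\text{otherwise}.
\end{cases}\label{Ai}
\end{align}
Let $\theta(k)$ be the page chosen at time $k$, and set
\begin{align*}
\alpha_1=\frac{2\alpha}{n-\alpha(n-2)},\qquad q=1-\alpha_1,\qquad p=\frac2n.
\end{align*}
From a fixed probability vector $x_0$, DRPA computes
\begin{align}
x_{k+1}=qA_{\theta(k)}x_k+(1-q)u,\qquad
\overline x_k=\frac1k\sum_{l=0}^{k-1}x_l.\label{drpa}
\end{align}
Equivalently, $x_{k+1}=M_{\theta(k)}x_k$ with the stochastic matrices $M_i\triangleq qA_i+(1-q)u\mathbf 1^T$. They satisfy
\begin{align}
\|M_iy\|_1\le q\|y\|_1\quad\text{whenever }\mathbf 1^Ty=0.\label{contr}
\end{align}

\begin{lemma}\label{known}
(\cite{IT}, \cite{ZCF}) Let A1) hold and let $\{\theta(k)\}$ be iid and uniform on $\mathscr V$. Then
\begin{itemize}
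\item[i)] $\overline M\triangleq EM_{\theta(k)}$ satisfies $\overline Mx^*=x^*$, and $Ex_k\to x^*$;
\item[ii)] $\|\overline x_k-x^*\|_1=o(k^{-1/2+\epsilon})$ a.s. for every $\epsilon\in(0,\frac12)$.
\end{itemize}
\end{lemma}

We replace the iid assumption by the following one, in which $r\ge2$ is an integer.
\begin{itemize}
\item[A2)] For any distinct times $k_1,\dots,k_r$, the variables $\theta(k_1),\dots,\theta(k_r)$ are independent and uniform on $\mathscr V$.
\end{itemize}

To define the exponent, for any $p,q\in(0,1)$ put
\begin{align}
t=\frac p{1-p},\qquad Q(v)=\frac{1+t/v}{1+tv},\quad 0<v\le1.\label{Q}
\end{align}
The function $Q$ decreases to $Q(1)=1$. Hence
\begin{align}
q\Big(\frac p\rho+(1-p)Q(\rho)\Big)=1\label{rho}
\end{align}
has a unique root $\rho=\rho(p,q)$ in $(0,1)$. Let $\rho_n\triangleq\rho(2/n,1-\alpha_1)$. Since $1/q=1+p\alpha/(1-\alpha)$ in this case, (\ref{rho}) becomes
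\begin{align}
\frac1{\rho_n}+\frac{1/\rho_n-\rho_n}{1+t\rho_n}=\frac1{1-\alpha},\qquad t=\frac2{n-2}.\label{rhon}
\end{align}
That is, $\rho_n$ is the positive root of
\begin{align*}
(1-\alpha+t)\rho^2+\big(1-(1-\alpha)t\big)\rho-2(1-\alpha)=0.
\end{align*}
The left side of (\ref{rhon}) decreases in both $\rho_n$ and $t$, which gives (\ref{rhoinf}). It also follows from (\ref{rhon}) that $\rho_n>1-\alpha$.

\begin{theorem}\label{upper}
Assume A1) and A2). There is a constant $C$ depending only on $\alpha$ such that, with $B(r)\triangleq Cr^3\rho_n^{\,r}$, the following hold.
\begin{itemize}
\item[i)] $\|Ex_k-x^*\|_1\le B(r)$ for all sufficiently large $k$.
\item[ii)] If $\{\theta(k)\}$ is stationary and ergodic, then $\overline x_k$ converges a.s. to a deterministic vector $x_\infty$ with $\|x_\infty-x^*\|_1\le B(r)$.
\item[iii)] Without stationarity or ergodicity, for every $\epsilon\in(0,\frac12)$,
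\begin{align*}
\|\overline x_k-x^*\|_1\le B(\lfloor r/2\rfloor)+o(k^{-1/2+\epsilon})\quad\text{a.s.}
\end{align*}
\end{itemize}
\end{theorem}

For $n\ge5$, let $\mathscr G_n$ be the web in which pages $1$ and $2$ link to each other, pages $3$ and $4$ link to each other, and each remaining page links to page $1$. There are no other links.

\begin{theorem}\label{lower}
Let $n\ge5$ and run DRPA on $\mathscr G_n$. There are $C'$ and $r_0$, depending only on $\alpha$ and $n$, such that the following hold for every $r\ge r_0$.
\begin{itemize}
\item[i)] For some stationary ergodic sequence satisfying A2), $\overline x_k$ converges a.s. from every $x_0$, and
\begin{align*}
\lim_{k\to\infty}\|\overline x_k-x^*\|_1\ge r^{-C'}\rho_n^{\,r}\quad\text{a.s.}
\end{align*}
\item[ii)] For some stationary sequence satisfying A2), $\overline x_k$ converges a.s. from every $x_0$, and
\begin{align*}
\lim_{k\to\infty}\|\overline x_k-x^*\|_1\ge r^{-C'}\rho_n^{\,r/2}\quad\text{a.s.}
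\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}
Let $b_r(n)$ be the supremum of $\operatorname{ess\,sup}\limsup_k\|\overline x_k-x^*\|_1$ over all matrices satisfying A1) and all stationary ergodic sequences satisfying A2). By the two theorems and (\ref{rhoinf}),
\begin{align*}
\lim_{r\to\infty}b_r(n)^{1/r}&=\rho_n\quad(n\ge5),\\
\lim_{r\to\infty}\big(\sup_nb_r(n)\big)^{1/r}&=\rho_\infty.
\end{align*}
If all sequences satisfying A2) are allowed, the limits are $\sqrt{\rho_n}$ and $\sqrt{\rho_\infty}$. The limiting errors in Theorem \ref{lower} are multiples of $e_1-e_2$, so the same exponents hold in the Euclidean norm.
\end{remark}

\begin{remark}
For $\alpha=0.15$ we have $\rho_\infty\approx0.943$. Asymptotically, each further decimal digit of guaranteed accuracy on all webs costs about $40$ further orders of independence in the ergodic case, and about $79$ in general. Since A2) for one value of $r$ implies A2) for all smaller values, Theorem \ref{lower} shows that no finite $r$ ensures consistency.
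\end{remark}

\section{Convergence Analysis}

We prove three propositions and then derive the theorems. The first two give a minorant of $x_k$ of degree $r$ that carries almost all the mass. The third gives a matching perturbation of the binomial law. Throughout, $t$ and $Q$ are as in (\ref{Q}), and $E_0$ denotes expectation under iid uniform choices. Under A2), $E$ and $E_0$ agree on functions of degree at most $r$.

\begin{proposition}\label{void}
Let $p,v\in(0,1)$, and let $m\ge0$, $r\ge1$, and $j\le r$ be integers. There is a polynomial $f_{m,j}$ of degree at most $j$ (zero if $j<0$) such that $f_{m,j}(y)\le I_{[y=0]}$ for $y=0,\dots,m$ and, for $Y\sim\mathrm{Bin}(m,p)$,
\begin{align}
1-\frac{Ef_{m,j}(Y)}{(1-p)^m}\le\frac{4r^2}{(1-v)^4}\,v^jQ(v)^m.\label{voidbd}
\end{align}
\end{proposition}

{\em Proof:} If $j\le0$, the right side is at least one and we take $f_{m,j}=0$. If $j\ge\max(m,1)$, we take $\prod_{i=1}^m(1-y/i)$, for which the left side vanishes. So let $1\le j<m$ and $h=\lceil j/2\rceil$. Then $j\le2h\le m$ and $h\le r$.

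Let $Z_0\sim\mathrm{Bin}(m,tv/(1+tv))$, so that $Ev^{-2Z_0}=Q(v)^m$. If $\mathbb P\{Z_0\ge h\}\ge\frac12$, Markov's inequality gives $v^jQ(v)^m\ge\frac12$, and $f_{m,j}=0$ works again. Assume from now on that $\mathbb P\{Z_0<h\}>\frac12$.

Let $Z_s$ be the sum of $Z_0$ and $s$ independent geometric variables with generating function $(1-v)/(1-vz)$. In the series
\begin{align*}
\sum_{i\ge1}\Big(\frac{z(1-v)^2}{(1-vz)^2}\Big)^i=\frac{z(1-v)^2}{(1-z)(1-v^2z)}
\end{align*}
every positive power of $z$ has a coefficient of at least $(1-v)^2$. Conditioning on $Z_0$ therefore gives
\begin{align*}
\sum_{i=1}^h\mathbb P\{i+Z_{2i}=h\}\ge\frac{(1-v)^2}2.
\end{align*}
Hence there are an even $s\ge2$ and an integer $d\ge0$ with
\begin{align}
s+2d=2h,\qquad \mathbb P\{Z_s=d\}\ge\frac{(1-v)^2}{2r}.\label{sd}
\end{align}

Consider the Krawtchouk polynomial
\begin{align*}
P(y)=[z^d](1-z)^y(1+tz)^{m-s-y},
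\end{align*}
whose degree is at most $d$. Let $Y'\sim\mathrm{Bin}(m-s,p)$. The identity
\begin{align*}
p(1-z)(1-z')+(1-p)(1+tz)(1+tz')=1+tzz'
\end{align*}
gives $E[P(Y')^2]=\binom{m-s}dt^d$. The generating function of $Z_s$ gives
\begin{align}
P(-s)=v^{-d}(1-v)^{-s}(1+tv)^m\,\mathbb P\{Z_s=d\}.\label{Ps}
\end{align}
Define
\begin{align*}
f_{m,j}(y)=\frac{P(y-s)^2}{P(-s)^2}\prod_{i=1}^{s-1}\Big(1-\frac yi\Big).
\end{align*}
Its degree is at most $2h-1\le j$. It equals one at $0$ and vanishes at $1,\dots,s-1$. For an integer $y\ge s$ the product equals $-\binom{y-1}{s-1}$, which lies in $[-\binom ys,0]$. Thus $f_{m,j}(y)\le I_{[y=0]}$, and
\begin{align}
(1-p)^m-Ef_{m,j}(Y)&\le\frac{E\big[\binom YsP(Y-s)^2\big]}{P(-s)^2}\nonumber\\
&=\frac{\binom ms\binom{m-s}dp^st^d}{P(-s)^2}.\label{def}
\end{align}
Put $\lambda=p(1-v)^2/v$. The multinomial theorem gives
\begin{align*}
\binom ms\binom{m-s}d\lambda^st^d\le(1+\lambda+t)^m,
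\end{align*}
and $1+\lambda+t=(1-p)(1+tv)(1+t/v)$. With (\ref{Ps}), the right side of (\ref{def}) is therefore at most
\begin{align*}
(1-p)^mv^{s+2d}Q(v)^m/\mathbb P\{Z_s=d\}^2.
\end{align*}
Now (\ref{sd}) yields (\ref{voidbd}).\hfill$\blacksquare$

\begin{proposition}\label{minor}
Assume A1) and let $r\ge1$. There are an integer $T$ and a map $G:\mathscr V^T\to\mathbb R^n$ of degree at most $r$ such that
\begin{align*}
x_k\ge g_k\triangleq G(\theta(k-T),\dots,\theta(k-1))
\end{align*}
for all $k\ge T$ and every sequence of pages. The vector $g\triangleq E_0g_k$ satisfies $g\le x^*$ and $2(1-\mathbf 1^Tg)\le Cr^3\rho_n^{\,r}$, where $C$ depends only on $\alpha$.
\end{proposition}

{\em Proof:} Write $\rho=\rho_n$. Consider $K\ge0$ consecutive choices $\theta_1,\dots,\theta_K$. Let $j_0$ be uniform on $\mathscr V$. For $1\le l\le K$ and $j\in\mathscr V$, let $\xi_l(j)$ equal $i$ with probability $a_{ij}$. These variables are independent of each other and of the choices, and $E'$ denotes expectation over them.

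A surfer starts at $j_0$. If it is at $j$ before step $l$, it moves to $\xi_l(j)$ when $\theta_l\in\{j,\xi_l(j)\}$ and otherwise stays. By (\ref{Ai}), its transition matrix at this step is $A_{\theta_l}$.

For $J\subset\{1,\dots,K\}$, let $(j_l^J)$ be the path from $j_0$ that is forced to move at the steps in $J$ and to stay at the others. Thus $j_l^J=\xi_l(j_{l-1}^J)$ for $l\in J$, and $j_l^J=j_{l-1}^J$ otherwise. Set
\begin{align*}
\chi_l^J=I_{[\theta_l\in\{j_{l-1}^J,\,\xi_l(j_{l-1}^J)\}]},\qquad Y_J=\sum_{l\notin J}\chi_l^J.
\end{align*}
The forced path does not depend on the choices. Hence $\chi_l^J$ depends on them only through $\theta_l$. Since $\xi_l(j)\ne j$, the variables $\chi_1^J,\dots,\chi_K^J$ are iid Bernoulli with mean $p$ when the choices are iid and uniform.

By induction on $l$, the set of steps at which the surfer actually moves is the unique $J$ with $\chi_l^J=I_{[l\in J]}$ for all $l$. Consequently,
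\begin{align}
A_{\theta_K}\cdots A_{\theta_1}u=E'\sum_Je_{j_K^J}\,I_{[Y_J=0]}\prod_{l\in J}\chi_l^J.\label{paths}
\end{align}
Define $G_K$ by replacing $I_{[Y_J=0]}$ in (\ref{paths}) with $f_{K-|J|,\,r-|J|}(Y_J)$, taken from Proposition \ref{void} with $v=\rho$. Then $G_K$ has degree at most $r$ and is a minorant of (\ref{paths}). With $D_r=4r^2(1-\rho)^{-4}$, (\ref{voidbd}) and (\ref{rho}) give
\begin{align}
&1-\mathbf 1^TE_0G_K\nonumber\\
&\quad\le D_r\sum_{i=0}^K\binom Kip^i(1-p)^{K-i}\rho^{r-i}Q(\rho)^{K-i}\nonumber\\
&\quad=D_r\rho^rq^{-K}.\label{GK}
\end{align}

Let $T$ be the least integer with $q^T\le\rho^r$. Since $1-q\le\log(1/q)$, we have $(1-q)T\le1+r\log(1/\rho)$. Iterating (\ref{drpa}) and dropping nonnegative terms shows that, for $k\ge T$,
\begin{align*}
x_k\ge g_k\triangleq(1-q)\sum_{K=0}^{T-1}q^KG_K(\theta(k-K),\dots,\theta(k-1)).
\end{align*}
Taking $E_0$ and letting $k\to\infty$ gives $g\le x^*$, by Lemma \ref{known}. Finally, (\ref{GK}) gives
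\begin{align}
1-\mathbf 1^Tg&\le q^T+(1-q)TD_r\rho^r\nonumber\\
&\le5(1-\rho)^{-4}\big(1+\log(1/\rho)\big)r^3\rho^r.\label{mass}
\end{align}
As $1-\alpha<\rho<\rho_\infty$, the constant is bounded in terms of $\alpha$ alone.\hfill$\blacksquare$

\begin{proposition}\label{dual}
Let $0<p\le\frac12$, $0<q<1$, and $\rho=\rho(p,q)$. There is a constant $C''$ depending only on $p$ and $q$ with the following property. For every sufficiently large $r$ there are an integer $K\le C''r$ and a function $\varphi:\{0,\dots,K\}\to[-1,1]$ such that, for $N\sim\mathrm{Bin}(K,p)$,
\begin{align}
E[\varphi(N)N^j]&=0,\qquad j=0,\dots,r,\label{orth}\\
q^KE[\varphi(N)(-1)^N]&\ge r^{-C''}\rho^r.\label{par}
\end{align}
\end{proposition}

{\em Proof:} If $p=\frac12$, then $\rho=q$, and we take $K=r+1$ and $\varphi(N)=(-1)^N$. Assume $p<\frac12$, so that $t<1$. All implied constants below depend only on $p$ and $q$.

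{\em Step 1: A continuous profile.} Given $K$, define $\ell$, $y_c$, and $y(v)$ by
\begin{align*}
K&=\ell\Big(t+\frac1t+\rho+\frac1\rho+\frac{(1+t\rho)^2}\rho\Big),\\
y_c&=K-\ell(t+1/t),\qquad y(v)=y_c-\ell(v+1/v).
\end{align*}
Put $y_\pm=y_c\pm2\ell$ and $y_0=y(\rho)=\ell(1+t\rho)^2/\rho$. These numbers are fixed multiples of $K$, and
\begin{align*}
0<y_0<y_-<y_+<K.
\end{align*}
Each point of $[0,y_-]$ equals $y(v)$ for a unique $v\in(0,1]$, and $v$ increases with the point. We have
\begin{align}
t\big(K-y(v)\big)=\ell(1+tv)(1+t/v).\label{Ky}
\end{align}
In particular $y_0/(K-y_0)=t/(\rho Q(\rho))$, so (\ref{rho}) gives
\begin{align}
\frac{y_0}K=\frac{qp}\rho,\qquad\frac{K-y_0}K=q(1-p)Q(\rho).\label{y0}
\end{align}

Let $\Theta$ have the Poisson kernel $\frac{1-t^2}{2\pi|1-te^{\mathrm i\vartheta}|^2}$ as its density on $[-\pi,\pi]$, and put $X=y_c+2\ell\cos\Theta$. Poisson's formula gives $E\cos\Theta=t$ and
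\begin{align}
E\log|1-\zeta e^{\mathrm i\Theta}|=\log|1-\zeta t|,\qquad|\zeta|\le1.\label{poisson}
\end{align}
The mean $R\triangleq EX=y_c+2\ell t$ is a fixed positive multiple of $K$. Choose the least integer $K$ for which $R\ge r+2$. Then $R=r+O(1)$, and $K$ is of order $r$.

For $y=y_c+2\ell\cos\vartheta$ we have
\begin{align*}
|y-X|=\ell\,|1-e^{\mathrm i\vartheta}e^{\mathrm i\Theta}|\,|1-e^{-\mathrm i\vartheta}e^{\mathrm i\Theta}|,
\end{align*}
while $|y(v)-X|=(\ell/v)|1+ve^{\mathrm i\Theta}|^2$. By (\ref{Ky}) and (\ref{poisson}),
\begin{align}
E\log|y-X|=\log\big(t(K-y)\big)-\omega(y),\label{pot}
\end{align}
where $\omega=0$ on $[y_-,y_+]$, and on $[0,y_-]$
\begin{align*}
\omega(y(v))=\log\big(vQ(v)\big)=\log\frac{v+t}{1+tv}.
\end{align*}
Since $t<1$, the function $\omega$ is continuous, nondecreasing, and nonpositive on $[0,y_+]$.

{\em Step 2: Integer nodes.} For $y\ge0$ let $F(y)=E\min(y,X)$. Then $0\le F'\le1$, $F(y)=y$ on $[0,y_-]$, and $F(y)=R$ for $y\ge y_+$. Define
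\begin{align*}
\mathscr Z&=\{z\in\mathbb Z_{\ge0}:\lceil F(z+1)\rceil>\lceil F(z)\rceil\},\\
\Pi(y)&=\prod_{z\in\mathscr Z}(y-z).
\end{align*}
The set $\mathscr Z$ has $\lceil R\rceil\ge r+2$ elements. It lies in $[0,y_+)$ and contains every integer in $[0,y_--1]$. The number of its points in $[0,y]$ differs from $F(y)$ by at most $2$. Put
\begin{align*}
U(y)&=\int_0^K\log|y-s|\,F'(s)\,ds,\\
H(y)&=y\log\frac{Kp}y+(K-y)\log\frac{K(1-p)}{K-y}.
\end{align*}
Uniformly over $z\in\mathscr Z$,
\begin{align}
\log|\Pi'(z)|&=U(z)+O(\log K),\label{PiU}\\
\log\mathbb P\{N=z\}&=H(z)+O(\log K).\label{PH}
\end{align}
Here (\ref{PH}) is Stirling's formula. For (\ref{PiU}), write $\log|\Pi'(z)|=\sum_{s\in\mathscr Z}\log^+|z-s|$, where $\log^+=\max(\log,0)$. The function $s\mapsto\log^+|z-s|$ has supremum and total variation $O(\log K)$ on $[0,K]$. Integration by parts thus replaces the sum by the integral against $F'(s)\,ds$ with error $O(\log K)$. Replacing $\log^+$ by $\log$ changes that integral by at most $2$.

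{\em Step 3: The potential.} Since $U(y)=E\int_0^X\log|y-s|\,ds$, Fubini's theorem and (\ref{pot}) give, on $(0,y_+)$,
\begin{align}
U'(y)&=\log y-E\log|y-X|\nonumber\\
&=\log\frac y{t(K-y)}+\omega(y).\label{Up}
\end{align}
Hence $W\triangleq U+H$ satisfies $W'=\omega$, and so $W\ge W(y_-)$ on $[0,y_+]$. We claim that, for $y=y(v)\in(0,y_-]$,
\begin{align}
W(y_-)-W(y)=(R-y)\log v+(K-y)\log Q(v).\label{W}
\end{align}
Both sides vanish at $y_-$. By (\ref{Ky}), at $y=y(v)$ we have
\begin{align*}
-(K-y)\frac{Q'(v)}{Q(v)}=\frac\ell v\Big(v+\frac1v+2t\Big)=\frac{R-y}v.
\end{align*}
So the partial derivative in $v$ of the right side of (\ref{W}) is zero, and its total derivative in $y$ is $-\omega(y)$. This proves the claim.

By (\ref{y0}), $H(y_0)=y_0\log\rho-(K-y_0)\log Q(\rho)-K\log q$. Adding this to (\ref{W}) at $v=\rho$ gives
\begin{align}
W(y_-)-U(y_0)=R\log\rho-K\log q.\label{peak}
\end{align}
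The function (\ref{Up}) is continuous and strictly increasing, depends only on $y/K$, and vanishes at $y_0$. Put $z_0=\lfloor y_0\rfloor$. For some $c>0$ and all large $K$, we therefore have $z_0\le y_--1$ and
\begin{align}
U(z_0)&=U(y_0)+O(1),\nonumber\\
U(y)&\ge U(z_0)+cK\quad\text{on }[y_--1,y_+].\label{gap}
\end{align}

{\em Step 4: The perturbation.} Let
\begin{align*}
\Lambda=\min_{z\in\mathscr Z}\mathbb P\{N=z\}|\Pi'(z)|.
\end{align*}
Set $\Delta(z)=\Lambda/\Pi'(z)$ on $\mathscr Z$ and $\Delta(z)=0$ elsewhere, and put $\varphi(z)=\Delta(z)/\mathbb P\{N=z\}$. Then $|\varphi|\le1$. Lagrange interpolation gives $\sum_{z\in\mathscr Z}z^j/\Pi'(z)=0$ for $j\le|\mathscr Z|-2$, which proves (\ref{orth}).

By (\ref{PiU}) and (\ref{PH}), $\log\Lambda\ge W(y_-)-O(\log K)$. Hence (\ref{peak}) and (\ref{gap}) give
\begin{align*}
|\Delta(z_0)|&\ge K^{-O(1)}\rho^rq^{-K},\\
\sum_{z>y_--1}|\Delta(z)|&\le K^{O(1)}e^{-cK}|\Delta(z_0)|.
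\end{align*}
The sign of $\Pi'$ alternates along $\mathscr Z$. So $(-1)^z\Delta(z)$ has the same sign at all integers of $[0,y_--1]$. It follows that $|\sum_z(-1)^z\Delta(z)|\ge\frac12|\Delta(z_0)|$ for large $r$. Replacing $\varphi$ by $-\varphi$ if necessary, we obtain (\ref{par}).\hfill$\blacksquare$

We are now ready for the theorems.

{\em Proof of Theorem \ref{upper}:} Take $g_k$ and $g$ from Proposition \ref{minor}. If $y$ is a probability vector and $y\ge y'$, then, since $g\le x^*$,
\begin{align}
\|y-x^*\|_1&=2\sum_i\max(x_i^*-y_i,0)\nonumber\\
&\le2(1-\mathbf 1^Tg)+2\|y'-g\|_1.\label{one}
\end{align}
By A2), $Ex_k\ge Eg_k=g$ for $k\ge T$. Taking $y=Ex_k$ and $y'=g$ proves i).

For ii), extend $\{\theta(k)\}$ to a two-sided stationary ergodic sequence and put
\begin{align*}
\widetilde x_k=(1-q)\sum_{K\ge0}q^KA_{\theta(k-1)}\cdots A_{\theta(k-K)}u.
\end{align*}
This is a stationary ergodic sequence of probability vectors that satisfies the recursion in (\ref{drpa}). By (\ref{contr}), $\|x_k-\widetilde x_k\|_1\le2q^k$. Birkhoff's theorem gives $\overline x_k\to E\widetilde x_0=\lim_kEx_k$ a.s., and i) applies.

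For iii), use Proposition \ref{minor} with $\lfloor r/2\rfloor$ in place of $r$. The product of an entry of $g_k$ and an entry of $g_l$ has degree at most $r$. Their covariance is therefore the same as for iid choices, and it vanishes when $|k-l|\ge T$. So along each residue class modulo $T$, each entry of $g_k-g$ is a bounded orthogonal sequence.

The Rademacher--Menshov theorem \cite{Stout} states that a series $\sum\zeta_k$ of orthogonal variables converges a.s. if $\sum E\zeta_k^2\log^2k<\infty$. Hence $\sum_{k\ge T}k^{-1/2-\epsilon}(g_k-g)$ converges a.s. By Kronecker's lemma,
\begin{align*}
\overline x_k\ge\frac1k\sum_{l=T}^{k-1}g_l=g+o(k^{-1/2+\epsilon})\quad\text{a.s.}
\end{align*}
Now (\ref{one}) gives iii).\hfill$\blacksquare$

{\em Proof of Theorem \ref{lower}:} Put $w=e_1-e_2$. On $\mathscr G_n$ we have $A_iw=-w$ for $i\in\{1,2\}$ and $A_iw=w$ for the other pages. Hence $\overline Mw=\mu w$ with $\mu=q(1-2p)$. The matrix $A_2$ exchanges coordinates $1$ and $2$, and $A_3$ exchanges coordinates $3$ and $4$. From (\ref{pr}), $x_3^*=x_4^*$ and
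\begin{align*}
D\triangleq x_1^*-x_2^*=\frac{\alpha(1-\alpha)(n-4)}{n(2-\alpha)}>0.
\end{align*}

{\em Step 1: The sequences.} Take $K$ and $\varphi$ from Proposition \ref{dual}. Put $L=K+2$ and $\delta=E[\varphi(N)(-1)^N]$. For a block $(\theta_0,\dots,\theta_{K+1})\in\mathscr V^L$, let $N$ now count the indices $l\in\{1,\dots,K\}$ with $\theta_l\in\{1,2\}$, and define
\begin{align*}
\psi=\tau(\theta_0)\varphi(N)\tau(\theta_{K+1}),\qquad\tau(i)=I_{[i=2]}-I_{[i=3]}.
\end{align*}
Under the uniform law, the product of $j$ of the indicators counted by $N$ has conditional mean $\binom Nj/\binom Kj$ given $N$. So the conditional mean of any function of at most $r$ of $\theta_1,\dots,\theta_K$ is a polynomial in $N$ of degree at most $r$. By (\ref{orth}),
\begin{align}
E_0[\psi f]=0\quad\text{for every $f$ of degree at most $r$}.\label{psi}
\end{align}
As $|\psi|\le1$, the functions $1\pm\psi$ are the densities of two $r$-wise independent uniform laws $\mathbb P_\pm$ on $\mathscr V^L$.

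Fix a sign and concatenate independent blocks with law $\mathbb P_\pm$. Shift the resulting sequence by an independent uniform element of $\{0,\dots,L-1\}$. The shifted sequence satisfies A2). It is a function of a stationary irreducible finite Markov chain, whose state is the current block and the position in it. So it is stationary and ergodic. By Theorem \ref{upper}, $\overline x_k$ converges a.s. to the constant $x_\infty^\pm=\lim_kE\overline x_k$.

{\em Step 2: The limits.} We have $E_0[\tau(\theta)M_\theta]=\frac qn(A_2-A_3)$. This matrix maps $x^*+sw$ to $-\frac qn(D+2s)w$ for every real $s$, and maps $w$ to $-\frac{2q}nw$. Moreover,
\begin{align*}
E_0[\varphi(N)M_{\theta_K}\cdots M_{\theta_1}]w=q^K\delta w.
\end{align*}
Let $\Phi_\pm$ be the mean of $M_{\theta_{K+1}}\cdots M_{\theta_0}$ under $\mathbb P_\pm$. Combining the three factors gives
\begin{align}
\Phi_\pm(x^*+sw)=x^*+\big(\mu^Ls\pm\kappa(D+2s)\big)w,\label{block}
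\end{align}
where $\kappa=2q^L\delta/n^2$.

By (\ref{contr}), $\Phi_\pm$ contracts vectors of sum zero by the factor $q^L$. In particular $|\mu^L\pm2\kappa|<1$. The state at the start of a block is independent of that block. Conditionally on the shift, its mean therefore converges to the fixed point $x^*+s_\pm w$ of (\ref{block}), where
\begin{align*}
s_\pm=\frac{\pm\kappa D}{1-\mu^L\mp2\kappa},\qquad|s_\pm|\ge\frac{\kappa D}2.
\end{align*}
Since $E_0\tau=0$, the first $L-1$ choices of a block are iid and uniform under $\mathbb P_\pm$. For $0\le l<L$, the mean state $l$ steps after the start of a block thus converges to $x^*+\mu^ls_\pm w$. Averaging over $l$ gives
\begin{align*}
x_\infty^\pm=x^*+\frac{1-\mu^L}{L(1-\mu)}\,s_\pm w.
\end{align*}
Using $|\mu|\le q$, $L=O(r)$, and (\ref{par}), we obtain
\begin{align}
\|x_\infty^\pm-x^*\|_1\ge\frac{(1-q)\kappa D}{2L}\ge r^{-C'}\rho_n^{\,r}\label{err}
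\end{align}
for a suitable $C'$ and all large $r$. This proves i).

{\em Step 3: Doubling the independence.} Carry out Steps 1 and 2 with $r'=\lfloor r/2\rfloor$ in place of $r$, and choose the sign by a single toss of a fair coin. The resulting sequence is stationary. Given the shift, the joint density of finitely many blocks, indexed by $b$, is
\begin{align*}
\frac12\prod_b(1+\psi_b)+\frac12\prod_b(1-\psi_b)=1+\sum_{J}\prod_{b\in J}\psi_b,
\end{align*}
where $J$ runs over the nonempty sets of blocks of even size. Consider a function of at most $r\le2r'+1$ choices. Each such $J$ contains a block in which the function involves at most $r'$ choices. Integrating over that block and using (\ref{psi}) with $r'$ shows that the term indexed by $J$ contributes zero to its expectation. Hence A2) holds with order $r$.

For either outcome of the coin, $\overline x_k$ converges a.s. and (\ref{err}) holds with $r'$ in place of $r$. Since $\rho_n^{\,r'}\ge\rho_n^{\,r/2}$, this proves ii).\hfill$\blacksquare$

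\section{Extension to Simultaneous Updates of Multiple Pages}

We turn to the second scheme studied in \cite{IT} and \cite{ZCF}. At time $k$ the updating pages are those with $\eta_i(k)=1$. The entries of $\eta(k)\in\{0,1\}^n$ are independent Bernoulli variables with mean $\beta\in(0,1)$. Define
\begin{align*}
(A_\eta)_{ij}\triangleq
\begin{cases}
a_{ij},&\eta_i=1\text{ or }\eta_j=1,\\
1-\sum_{h:\eta_h=1}a_{hj},&i=j\text{ and }\eta_j=0,\\
0,&\text{otherwise}.
\end{cases}
\end{align*}
The algorithm is (\ref{drpa}) with $A_{\eta(k)}$ in place of $A_{\theta(k)}$ and with
\begin{align*}
p=1-(1-\beta)^2,\quad\alpha_2=\frac{\alpha p}{1-\alpha(1-p)},\quad q=1-\alpha_2.
\end{align*}
Independence over time is weakened as before.
\begin{itemize}
\item[A2')] Any $r$ of the vectors $\eta(k)$ are independent, and each has iid Bernoulli entries with mean $\beta$.
\end{itemize}

\begin{theorem}
Let $\beta\in(0,1)$ and
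\begin{align*}
\widehat\rho\triangleq\rho\big(\min(p,1-p),\,1-\alpha_2\big).
\end{align*}
Theorems \ref{upper} and \ref{lower} hold for simultaneous updates, with A2') in place of A2) and $\widehat\rho$ in place of $\rho_n$. The constants $C$, $C'$, and $r_0$ then depend also on $\beta$.
\end{theorem}

{\em Proof:} Let $E_0$ now refer to iid vectors $\eta(k)$. We have $E_0A_\eta=pA+(1-p)I$ and $(1-q)/(qp)=\alpha/(1-\alpha)$. By (\ref{pr}) and (\ref{contr}), part i) of Lemma \ref{known} remains true.

In the proof of Proposition \ref{minor}, let the surfer move from $j$ to $\xi_l(j)$ when at least one of these two pages updates. Its transition matrix is $A_\eta$. The variables $\chi_l^J$ again depend on one update vector each, and under $E_0$ they are iid Bernoulli with mean $p$. For $p\le\frac12$ the proof needs no other change.

For $p>\frac12$, write the indicator of the path $J$ in (\ref{paths}) as
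\begin{align*}
I_{[Y_J'=0]}\prod_{l\notin J}(1-\chi_l^J),\qquad Y_J'=\sum_{l\in J}(1-\chi_l^J).
\end{align*}
Apply Proposition \ref{void} to $Y_J'$, with $1-p$ in place of $p$ and with degree $r-(K-|J|)$. This gives (\ref{GK}) with $\rho=\widehat\rho$. In both cases (\ref{mass}) holds, and $\widehat\rho$ depends only on $\alpha$ and $\beta$. The proof of Theorem \ref{upper} then applies as written.

For the lower bounds, note that on $\mathscr G_n$ we have $A_\eta w=-w$ if $\eta_1=1$ or $\eta_2=1$, and $A_\eta w=w$ otherwise. Let $N$ count the steps of the first kind, so that $N\sim\mathrm{Bin}(K,p)$ under $E_0$. Take $\varphi$ from Proposition \ref{dual}. If $p>\frac12$, apply that proposition to $K-N$ and multiply the resulting function by $(-1)^K$.

Use $\tau(\eta)=(1-\eta_1)(\eta_2-\beta)$, which has mean zero and satisfies $|\tau|\le1$. When $\eta_1=0$, changing $\eta_2$ from $0$ to $1$ adds $-ww^T$ to $A_\eta$. Therefore
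\begin{align*}
E_0[\tau(\eta)M_\eta]=-q\beta(1-\beta)^2ww^T.
\end{align*}
So (\ref{block}) holds with $\kappa=2q^L\delta\beta^2(1-\beta)^4$. The rest of the proof of Theorem \ref{lower} is unchanged, since it used $|\mu|\le q$ but not the sign of $\mu$.\hfill$\blacksquare$

\section{Concluding Remarks}

For webs with at least five pages and no dangling pages or self-links, we have determined the exponential order of the worst limiting error of DRPA under $r$-wise independent randomization, for both single and simultaneous updates. Ergodicity of the selection is worth a factor of two in the order of independence, asymptotically as $r\to\infty$.

Some questions remain. The powers of $r$ in the upper and lower bounds do not match. For small $\alpha$, the bound (\ref{mass}) is informative only when $r$ is at least of order $\alpha^{-1}\log(1/\alpha)$, and we have not determined the worst error for smaller $r$. Finally, the extremal web contains two pages that link only to each other. We do not know whether the exponent is smaller for strongly connected webs with link matrices of the form (\ref{link}).

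\end{document}
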